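# On the Assumptions behind Hardness of Mistake-Bounded Language Generation: Two Standard-Model Equivalences

Claude

*Autonomous unpublished manuscript*

## Abstract

Relative to a random oracle, Li, Han, Shi, Jiang and Gao [1] construct languages with $\lambda$-bit seeds on which an unbounded generator never errs, while each efficient generator errs $2^{\Omega(\lambda)}$ times. They ask what this separation requires without the oracle. We answer exactly for uniformly random targets and collections whose $t$th element is computable in time $\mathrm{poly}(\lambda+\log t)$. A constant error rate can be forced over an exponentially long window if and only if some polynomial-time function resists inversion in time $2^{\Omega(n)}$ on a constant fraction of its inputs. Any such function yields a collection of closure dimension zero on which, for most targets, all outputs in an exponential window are wrong with high probability.

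For worst-case targets we prove a second equivalence. All polynomial-time enumerable collections admit generators that run in time $\mathrm{poly}(\lambda,T)$ and make $O(\lambda+\log T)$ expected mistakes in $T$ canonical rounds if and only if an efficient test distinguishes random strings from all strings whose time-bounded Kolmogorov complexity is a small fraction of their length.

## 1 Introduction

Every countable collection of infinite languages can be generated in the limit [2]. Closure dimension [3] and cumulative mistakes [4] measure how much information this takes. Li et al. [1] show that neither controls the computational cost. Their languages are the rows of a random table,

$$L_b=\{\langle\lambda,t,H(b,t)\rangle:t\ge1\},\qquad b\in\{0,1\}^\lambda .$$

The rows agree infinitely often, so an unbounded generator can always find a safe output. A generator with few queries cannot predict a fresh entry. The main problem left open in [1] is to replace $H$ by a public algorithm, and to determine what doing so requires.

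**The obstacle is the seed length.** The sufficient conditions proposed in [1] include a prediction error of $2^{-\Omega(\lambda)}$ against time $2^{\Omega(\lambda)}$. An exponentially secure pseudorandom function would provide this. However, starting from a general exponentially hard one-way function on $n$ bits, the construction of Haitner, Harnik and Reingold [8] uses a seed of length $O(n^2)$ for exponential security. The resulting mistake bound is only $2^{\Omega(\sqrt\lambda)}$. We show that constant error suffices for the separation, and that it can be maintained over exponentially many rounds with a linear seed.

**Main result.** Call a collection *explicit* if the $t$th element of $L_b$ is computable from $b$ in time $\mathrm{poly}(\lambda+\log t)$. Call a polynomial-time function *exponentially one-way* if, for some $\alpha>0$, inverters running in time $2^{\alpha n}$ fail with at least a fixed positive probability. Theorem 3.10 gives the following dichotomy for canonical enumerations.

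- **If such a function exists,** one explicit graph collection has closure dimension zero and a zero-mistake unbounded generator. For every $\varepsilon>0$ and every polynomial-time generator there is $c>0$ with the following property. At all large lengths, on a $1-\varepsilon$ fraction of targets, the first $2^{c\lambda}$ outputs are all wrong with probability at least $1-\varepsilon$.
- **If none exists,** one fixed polynomial-time generator handles every explicit collection. For each rational $c>0$, its error rate over the first $\Theta(2^{c\lambda})$ rounds on a uniform target tends to zero along an infinite set of lengths.

The first case is the main theorem of [1] with the oracle removed. The equivalence also magnifies lower bounds. If exponential-time generators have constant error rate on a window of length just $\omega(\lambda)$, the full separation follows.

The converse averages over targets. For worst-case targets, Theorem 5.1 characterizes when efficient generators can make $O(\lambda+\log T)$ mistakes in $T$ rounds on all polynomial-time enumerable collections. It follows that even a single-target lower bound of $\omega(\lambda\log\lambda)$ mistakes in this setting requires NP to be hard on average.

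### 1.1 Technique overview

**A few copies give one expansion.** We turn the one-way function into a distribution on $O(n)$ bits that appears to have $\Omega(n)$ more entropy than it has. Extracting from $k$ copies doubles a seed of length $O(kn)$ with error $\exp(-\Omega(k))$. The running time that this step withstands is exponential even when $k$ is constant.

**Each expansion pays for a more reliable one.** Iterating a constant-error step would soon fail. We instead use its output as the seed for $2k$ copies, then $4k$ copies, and so on. The errors are summable. After $O(\log n)$ stages a step has exponentially small error and can be used exponentially often.

**The index supplies the agreement.** We add to row $b$ the value at $b$ of a polynomial whose coefficients are the high digits of the index. Every possible column then occurs with the same frequency as in a random table.

**Inversion gives prediction.** Few rounds can substantially shrink the set of consistent seeds, so a random consistent seed usually predicts the next example. In exponential time, sampling one requires knowing the size of that set only within a factor $2^{\varepsilon\lambda}$. This leaves constantly many cases, so an inverter with a small constant failure probability suffices.

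**Failed predictions accumulate.** For worst-case targets, the generator records the segments it failed to predict. Their hashes form a compressible string. List decoding against a compressibility test shows that only a few such segments can occur.

### 1.2 Computational context

The closest standard-model lower bound for generation is due to Jimenez, Kozachinskiy and Opazo [5]. They use signatures to show that, if one-way functions exist, disjunctions of three literals admit no efficient generator with polynomially many mistakes.

At polynomial security, the connection between one-way functions and average-case prediction is classical [13, 14, 15]. Those equivalences permit polynomial changes of length, which an exponential bound in the seed length cannot absorb. Ren and Santhanam [18] study exponential hardness in connection with time-bounded Kolmogorov complexity. Exponentially secure generators with linear seeds are known under regularity or output-entropy assumptions [19].

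Our single expansion step follows the false-entropy method of [6]. Tradeoffs between repetition and error appear in [7, 8, 9]. The additional step here is to compose expansions with growing numbers of copies before applying the tree construction of [10]. A similar use of summable errors occurs in quantum randomness expansion [23]. Our converse adapts the hashing argument of [12].

The closest work to our worst-case theorem is by Hirahara and Nanashima [16]. They obtain efficient extrapolation of unknown randomized processes when time-bounded Kolmogorov complexity is easy on average. We treat deterministic streams and obtain a cumulative mistake bound from a constant-factor test, together with a converse. Reconstructing individual strings from such a test follows Hirahara [17].

| Reference | Assumption | Conclusion |
|---|---|---|
| [1] | random oracle | zero versus $2^{\Omega(\lambda)}$ mistakes |
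| [5] | one-way functions | superpolynomial mistakes for natural finite languages |
| [8] with [10] | exponentially hard one-way functions | unpredictability for $2^{\Omega(\sqrt\lambda)}$ rounds |
| **This paper** | exponential hardness on a constant fraction of inputs | zero versus $2^{\Omega(\lambda)}$ mistakes, with an average-case converse |

**Scope and open directions.** On exponential windows, our fraction of easy targets is an arbitrarily small constant. We do not obtain the vanishing fraction available in the random-oracle model. As in [1], the zero-mistake generator may use exponentially long indices.

**Organization.** Section 2 gives the model and tools. Section 3 proves the separation and its converse. Section 4 treats other schedules and advice. Section 5 treats worst-case targets, and Section 6 discusses what remains open.

## 2 Model and preliminaries

Logarithms are binary, and $\mathrm{Ent}$ denotes Shannon entropy. Algorithms are randomized, and are uniform unless advice is specified. Time bounds need only hold at large lengths.

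### 2.1 Security-parameterized generation

**Definition 2.1 (Seeded collection).** A seeded collection is given by strings $E(b,t)$, for $b\in\{0,1\}^\lambda$ and $t\ge1$, that are distinct for each fixed $b$. The language $L_b$ consists of these strings, and its *canonical enumeration* lists them in order of $t$.

The collection is *enumerable* if $E$ is computable in time $\mathrm{poly}(\lambda+t)$. It is *explicit* if $E$ is computable in time $\mathrm{poly}(\lambda+\log t)$. A *graph collection* has $E(b,t)=\langle\lambda,t,H(b,t)\rangle$ with $H(b,t)\in\{0,1\}^\lambda$.

**Definition 2.2 (Generation game [1, 4]).** A generator $G$ receives $1^\lambda$ and may keep state. In round $t\ge0$ it has seen $t$ examples and produces one output. The output is a mistake unless it is an unrevealed member of the target. Let $\mathrm{mist}_{<W}$ count mistakes in rounds $0,\dots,W-1$. For a uniform seed and the canonical enumeration, put

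$$\mathrm{err}_W(G)=\mathbb E_{b,G}[\mathrm{mist}_{<W}]/W .$$

The generator has *degree* $d\ge1$ if each output takes time $O((\lambda+N)^d)$, where $N$ is the bit length of the history. It is polynomial-time if it has some degree.

A *window* is an integer function $W(\lambda)$, computable in time $\mathrm{poly}(\lambda)$, with $W/\lambda\to\infty$ and $\log W=O(\lambda)$. For rational $c>0$, we use the window $W_c=2(\lceil2^{c\lambda}\rceil+1)$ from [1].

**Example 2.3 (The linear baseline).** Let $H(b,t)$ be the first $\min(t,\lambda)$ bits of $b$, padded with zeros. Before round $\lambda$, each valid output contains an unseen seed bit. Every generator therefore makes at least $\lambda/2$ expected mistakes on a uniform target.

Conversely, on any seeded collection one can predict the next canonical example by plurality vote of the consistent seeds. Each wrong prediction at least halves their number. This *halving generator* makes at most $\lambda$ mistakes, using exponential time.

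### 2.2 Closure dimension

The closure of a finite example set is the intersection of the languages containing it. A collection has closure dimension zero if this intersection is infinite for every nonempty finite set contained in some language [3].

### 2.3 The two computational conditions

**Definition 2.4 (Exponential one-wayness).** A polynomial-time function $f$ is *exponentially one-way* if there are $\alpha,\delta>0$ with the following property. For every algorithm running in time $2^{\alpha n}$ and all large $n$, the probability that it fails to find an $n$-bit preimage, given $1^n$ and $f(x)$ for uniform $x\in\{0,1\}^n$, is at least $\delta$.

This asks less than the usual definition, which requires exponentially small success probability. We take $\alpha$ and $\delta$ rational.

Let $K^T(x)$ be the length of the shortest program on which a fixed efficient universal machine prints $x$ within $T$ steps.

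**Definition 2.5 (Compressibility test).** A *compressibility test* is a polynomial-time algorithm $D(x,1^T)$, for $T\ge2$, such that for some constant $\varepsilon>0$:

- it accepts with probability at least $2/3$ whenever $K^T(x)+\log T\le\varepsilon|x|$;
- for every $n$ and $T$, it accepts a uniform $n$-bit string with probability at most $1/3$.

### 2.4 Standard tools

A binary Toeplitz matrix with $m$ rows and $n$ columns is described by fewer than $m+n$ bits. A uniform such matrix sends each nonzero vector to a uniform vector. The field $\mathbb F_{2^n}$ can be constructed in deterministic polynomial time [24].

**Fact 2.6 (Hoeffding).** A sum of $k$ independent variables in $[0,R]$ exceeds its mean by $ka$ with probability at most $\exp(-2ka^2/R^2)$. The same holds for the lower tail.

**Fact 2.7 (Leftover hashing [6]).** Suppose the values that $X$ takes with probability above $2^{-r}$ have total mass at most $\rho$. If $A$ is an independent uniform Toeplitz matrix with at most $r-s$ rows, then $(A,AX)$ is within statistical distance $\rho+2^{-s/2}$ of uniform.

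**Fact 2.8 (Goldreich–Levin [11]).** There are an absolute integer constant $c_0$ and an oracle algorithm with the following property. Let $x\in\{0,1\}^n$ with $n\le2^w$, and let $g$ be a uniform $w\times n$ Toeplitz matrix. Suppose a randomized test distinguishes $(g,gx)$ from $(g,\text{uniform})$ with absolute advantage at least $2^{-3w}$. Given this test as an oracle, the algorithm runs in time $2^{c_0w}$ and outputs $x$ with probability at least $2^{-c_0w}$.

This form follows from the one-bit theorem by Fourier expansion in the second argument. For some nonzero $v$, the test predicts $v^\top gx$ with correlation at least $2^{-4w}$. The vector $v^\top g$ is uniform, and $g$ can be sampled given it. The algorithm guesses $v$ and the sign, list-decodes, and returns a random member of the list.

**Fact 2.9 (Polynomial reconstruction [21]).** Given $N$ distinct points of $\mathbb F^2$, one can list, in time $\mathrm{poly}(N,\ell,|\mathbb F|)$, all polynomials of degree at most $\ell$ that pass through more than $\sqrt{\ell N}$ of them.

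## 3 The separation and its converse

We first construct a pseudorandom function with linear keys, then build the collection, and then prove the converse.

Say that an algorithm has *cost* $T$ if it runs in time $T$ and receives at most $\log T$ bits of advice per length. The first lemma shows that this much advice does not change the assumption.

**Lemma 3.1 (Normal form).** *If an exponentially one-way function exists, there are a length-preserving polynomial-time $f$ and rational $\alpha,\delta>0$ such that every inverter of cost $2^{\alpha n}$ fails with probability at least $\delta$ for all large $n$.*

*Proof.* Let $f_0$ have constants $\alpha_0,\delta_0$, and put $m=\lfloor n/6\rfloor$. Read $x\in\{0,1\}^m$ and $\xi\in\mathbb F_{2^{3m}}$ from the input. Encode $f_0(x)$ injectively as a polynomial $p$ of degree $\mathrm{poly}(m)$. Output $(\xi,p(\xi))$, padded to $n$ bits.

Except with probability $\mathrm{poly}(m)2^{-m}$ over $\xi$, evaluation at $\xi$ is injective on the image of $f_0$. An inverter for $f$ then inverts $f_0$. We may try all six relevant lengths and all advice strings, clock each run, and check the answers. This takes time $2^{2\alpha n}\mathrm{poly}(n)$. Thus $\alpha=\alpha_0/13$ and $\delta=\delta_0/2$ suffice. ∎

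Fix this $f$ and a power of two $B\ge\max\{2,(4c_0+20)/\alpha\}$. Put

$$w=\lceil n/B\rceil,\qquad a=\lfloor\delta n/(64B^2)\rfloor,\qquad \ell=14n .$$

The *level* of an image $y$ is $\lfloor\log|f^{-1}(y)|/w\rfloor$.

Let $u=(x,j,h,g)$ be uniform, where $x\in\{0,1\}^n$ and $0\le j<2B$. The matrices $h$ and $g$ are Toeplitz with $n$ columns, and have $(2B+1)w$ and $w$ rows respectively. Let $h_j$ consist of the first $(j+2)w$ rows of $h$. Define

$$V(u)=(f(x),\,j,\,h,\,h_jx,\,g,\,gx).$$

For large $n$, both $u$ and $V(u)$ fit in $\ell$ bits. Pad $u$ to that length with unused random bits, and pad $V$ with zeros.

For a set $S$ of images, call $u$ *good* if $f(x)\in S$ and $j$ is the level of $f(x)$. Let $V_S$ be obtained from $V$ by replacing $gx$ with fresh uniform bits whenever $u$ is good. A superscript $k$ denotes $k$ independent copies.

**Lemma 3.2 (A linear entropy gap).** *Let $k=k(n)\le w$, and let $D$ have cost $2^w$. For all large $n$ there is a set $S$ such that*

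$$\mathrm{Ent}(V_S)\ge\mathrm{Ent}(V)+8a,\qquad \bigl|\Pr[D(V^k)=1]-\Pr[D(V_S^k)=1]\bigr|\le2^{-w}.$$

*Proof.* As in Yao's amplification argument [22], we define the hard set by the failures of the reduction.

**Step 1 (the hard set).** A *trial* on an image $y$ proceeds as follows.

1. Choose a position $i\le k$, and choose $j$, $h$ and $v\in\{0,1\}^{(j+2)w}$, all uniformly.
2. Fill each other position with an independent sample of $V$. In each such sample, replace the last field by uniform bits with probability $1/2$.
3. Apply Fact 2.8 to the test that, given $(g,z)$, puts $(y,j,h,v,g,z)$ in position $i$ and runs $D$.

Let $S$ contain the images on which a trial finds a preimage with probability below $2^{-(c_0+7)w}$. Repeating $n2^{(c_0+7)w}$ times inverts each image outside $S$ with probability at least $1-\exp(-n)$. The cost is at most $2^{(2c_0+10)w}\le2^{\alpha n}$. Hence $\Pr[f(x)\in S]\ge\delta/2$ for large $n$.

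**Step 2 (entropy).** Goodness has probability at least $\delta/(4B)$ and is determined by $(f(x),j)$. Given goodness, the fiber of $f(x)$ has fewer than $2^{(j+1)w}$ elements. So $(f(x),j,h,h_jx)$ determines $x$ except with probability $2^{-w}$.

On good samples, the conditional entropy of $gx$ given the other fields is therefore at most $w2^{-w}\le1$. Replacing this field raises the entropy by at least $\delta(w-1)/(4B)\ge8a$.

**Step 3 (indistinguishability).** Suppose the advantage exceeds $2^{-w}$. Some adjacent pair of hybrids, differing at position $i$, has advantage above $2^{-2w}$.

A *context* consists of $(x,j,h)$ at position $i$ and the samples at the other positions. Only good contexts contribute to the advantage. Thus contexts of total probability at least $2^{-2w-1}$ are good and give a test distinguishing $(g,gx)$ from uniform with absolute advantage at least $2^{-2w-1}$.

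Compare such a context with a trial on a random image that chooses position $i$. The context gives $x$ probability $2^{-n}$. Given $j$ and $h$, the trial has $y=f(x)$ and $v=h_jx$ with probability

$$|f^{-1}(f(x))|\,2^{-n}\,2^{-(j+2)w}\ge2^{-n}2^{-2w}.$$

At each other position, the trial's distribution is pointwise at least half that of $V$, and at least half that of $V_S$. Once the context is reproduced, the decoder outputs $x$ with probability at least $2^{-c_0w}$. These output events are disjoint for different $x$. Summing over contexts gives

$$\Pr[y\in S\text{ and the trial succeeds}]\ge\frac1k\,2^{-2w-1}\,2^{-2w}\,2^{-k}\,2^{-c_0w}\ge2^{-(c_0+7)w}.$$

This contradicts the definition of $S$. ∎

We next extract the apparent surplus. Let $\eta$ range over the multiples of $a$ in $[0,\ell]$. There are constantly many choices, and one of them, $\eta^*$, satisfies $\eta^*\le\mathrm{Ent}(V)<\eta^*+a$.

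Define $P_{k,\eta}$ on $7k\ell$ bits as follows. Its input contains $U=(u_1,\dots,u_k)$ and two strings of $3k\ell$ bits. These strings describe Toeplitz matrices $A_1,A_2$ with $k\ell$ columns and with

$$k(\eta+6a)\qquad\text{and}\qquad k\max(0,\ell-\eta-3a)$$

rows respectively. The output consists of both description strings, the product $A_1(V(u_1),\dots,V(u_k))$, and $A_2U$. This is at least $7k\ell+3ka$ bits. Truncate it to $7k\ell+ka$ bits.

**Lemma 3.3 (One expansion).** *There is $\theta>0$ such that, for every $k=k(n)\le w$, every test of cost $2^{\theta n}$ distinguishes the output of $P_{k,\eta^*}$ from uniform with advantage at most $2\exp(-\theta k)+2^{-\theta n}$, for all large $n$.*

*Proof.* Both $V$ and $V_S$ are functions of at most $2\ell$ uniform bits, so their negative log-probabilities lie in $[0,2\ell]$. Put $\rho=\exp(-ka^2/(2\ell^2))$.

By Fact 2.6, except with probability $\rho$, the fiber of $U$ under $V^k$ has at least $2^{k(\ell-\eta^*-2a)}$ elements. Given $V^k$, the input $U$ is uniform on this fiber. By Fact 2.7, we may replace $A_2U$ with independent uniform bits at statistical cost $\rho+2^{-ka/2}$.

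The experiment is now a test of $V^k$ alone. For small $\theta$ it has cost at most $2^w$, with $k$ and $\eta^*$ included in its advice. Lemma 3.2 lets us replace $V^k$ by $V_S^k$ at cost $2^{-w}$.

Except with probability $\rho$, a sample of $V_S^k$ has probability at most $2^{-k(\eta^*+7a)}$. Fact 2.7 now replaces the product with $A_1$ by uniform bits, at cost $\rho+2^{-ka/2}$. The resulting string is uniform. Since $a$, $w$ and $\ell$ are all $\Theta(n)$, the bound follows. ∎

**Proposition 3.4 (Linear keys, exponentially many queries).** *There are $C_0,\beta_0>0$ and polynomial-time keyed functions $F_{n,k}:\{0,1\}^*\to\{0,1\}$, for powers of two $k\le w$, with keys of at most $C_0kn$ bits. For every $k=k(n)$ and every oracle algorithm of cost $2^{\beta_0n}$, the advantage in distinguishing $F_{n,k}$ with a uniform key from a random function is at most*

$$C_0\exp(-\theta k)+2^{-\beta_0n}$$

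*for all large $n$.*

*Proof.* Fix $\eta$, and put $R=\lceil7\ell/a\rceil=O(1)$. Apply $P_{k,\eta}$ successively $R$ times, each time saving $ka$ output bits and reusing the other $7k\ell$. The final state and the first $7k\ell$ saved bits define a length-doubling map $Q_k$. Its output has exactly the input length of $Q_{2k}$.

Let $k^*$ be the largest power of two not exceeding $w$. Starting with a key of $7k\ell$ bits, apply

$$Q_k,\ Q_{2k},\ \dots,\ Q_{k^*/2}.$$

Use the result to label the root of a binary tree, and use $Q_{k^*}$ to obtain the two child labels from each label [10]. On input $z$, follow a prefix-free encoding of $z$ of length $O(|z|+1)$, and return the first bit of the label reached.

Finally, take the XOR of these functions over all $\eta$, with independent keys. The total key length is $O(kn)$.

It suffices to analyze the component $\eta^*$, since a distinguisher can sample the others. Suppose the distinguisher has cost $T$. Replace the outputs of the calls to $P$ by uniform strings, one call at a time. Do this first along the initial chain, then at the tree nodes in order of first use. In the last hybrid, answers to distinct queries are independent and uniform.

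There are $R$ steps at each size $k2^i<k^*$, and $O(T)$ steps at size $k^*$. One algorithm of cost $\mathrm{poly}(T,n)$ implements the test for any step, given the step number and $\eta^*$ as advice. Lemma 3.3 bounds all steps simultaneously, since otherwise the advice could select a violating step at infinitely many lengths. The total advantage is at most

$$2R\sum_{i\ge0}\exp(-\theta k2^i)+O(T+\log n)\bigl(\exp(-\theta k^*)+2^{-\theta n}\bigr).$$

The first term is $O(\exp(-\theta k))$. Since $k^*=\Omega(n)$, the second is at most $2^{-\beta_0n}$ when $T\le2^{\beta_0n}$ and $\beta_0$ is small. ∎

**Lemma 3.5 (Construction: equidistributed columns, hidden rows).** *If an exponentially one-way function exists, there are a graph collection $\mathcal C^*$ with table $H$ and constants $C,\beta>0$ satisfying the following.*

- **(S1)** *The collection is explicit.*
- **(S2)** *Any $r$ distinct rows of length $\lambda$ agree on a set of indices of density exactly $2^{-(r-1)\lambda}$.*
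- **(S3)** *Let $k=k(\lambda)$ be a power of two in $[2,\lambda^{1/4}]$. For uniform $b$, every oracle algorithm of cost $2^{\beta\lambda/k^2}$ distinguishes $H(b,\cdot)$ from a random function with advantage at most $C\exp(-\beta k)$, for all large $\lambda$.*

*Proof.* For each power of two $k\in[2,\lambda^{1/4}]$, put $n_k=\lfloor\lambda/(C_0k^2)\rfloor$. A key for $F_{n_k,k}$ has at most $\lambda/k$ bits, so all these keys fit in disjoint segments of $b$. Define the $r$th bit of $F_b(t)\in\{0,1\}^\lambda$ to be

$$\bigoplus_k F_{n_k,k}(\langle t,r\rangle).$$

These functions are defined for large $\lambda$, because $n_k=\Omega(\sqrt\lambda)$. At the finitely many other lengths put $F_b=0$.

Identify $\{0,1\}^\lambda$ with $\mathbb F_{2^\lambda}$. Let $M=2^{2^\lambda}$, and write $t=t_0+Mt_1$ with $0\le t_0<M$. Let $z_0,z_1,\dots$ be the base-$2^\lambda$ digits of $t_1$. With the convention $0^0=1$, set

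$$H(b,t)=F_b(t_0)+\sum_{i<2^\lambda}z_ib^i .$$

**(S1).** If $t$ has at most $2^\lambda$ bits, the sum vanishes. Otherwise its number of terms is at most the bit length of $t$. In both cases evaluation takes time $\mathrm{poly}(\lambda+\log t)$.

**(S2).** The columns have period $M2^{\lambda2^\lambda}$. Polynomials of degree below $2^\lambda$ represent every function on the field exactly once. So for each $t_0$, every possible column occurs exactly once per period. The density follows.

**(S3).** For $\beta\le1$, the algorithm cannot write an index as large as $M$, so it sees only $F_b$. By sampling the other key segments, we turn it into a distinguisher for $F_{n_k,k}$. Supplying $\lambda$ and $k$ takes $O(\log n_k)$ extra advice bits. For small $\beta$ the cost is at most $2^{\beta_0n_k}$.

Infinitely many violating lengths $\lambda$ would give infinitely many lengths $n_k$, contradicting Proposition 3.4. The term $2^{-\beta_0n_k}$ is absorbed because $n_k\ge k$ at large lengths. ∎

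**Lemma 3.6 (Zero mistakes).** *The collection $\mathcal C^*$ has closure dimension zero. A computable generator makes no mistakes on any target under any distinct enumeration.*

*Proof.* A realizable nonempty example set fixes the tag $\lambda$. By (S2), all languages with that tag share infinitely many points, so the closure is infinite. The generator scans for an unrevealed index at which all $2^\lambda$ rows agree, and outputs that point. ∎

**Lemma 3.7 (Computational hardness).** *For every $\varepsilon>0$ there is $\gamma>0$ with the following property. Suppose the first $W$ canonical rounds of a generator on $\mathcal C^*$ take total time at most $2^{\gamma\lambda}$. Then for all large $\lambda$,*

$$\Pr_{b,G}[\mathrm{mist}_{<W}<W]\le\varepsilon^2 .$$

*Proof.* Choose a constant power of two $k\ge2$ with $C\exp(-\beta k)\le\varepsilon^2/2$. A distinguisher simulates the rounds under the stated clock, using its oracle to produce the examples. Afterwards it checks whether any output was valid and unrevealed when made. For small $\gamma<1/2$, its cost is at most $2^{\beta\lambda/k^2}$.

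With a random oracle, the value at an unrevealed index is independent of the generator's view. The distinguisher then accepts with probability at most $W2^{-\lambda}=o(1)$. Property (S3) completes the proof. ∎

We turn to the converse. It uses neither the graph structure nor closure dimension.

**Lemma 3.8 (Inversion predicts the next example).** *Suppose no exponentially one-way function exists. Fix an explicit collection, a window $W$, and $\gamma,\varepsilon>0$. There is an algorithm that receives $1^\lambda$, an integer $t<W$ and the last $O(\lambda)$ canonical examples, and runs in time $2^{\gamma\lambda}$. For infinitely many $\lambda$, it outputs $E(b,t+1)$ with probability at least $1-\varepsilon$ over uniform $b$ and $t<W$.*

*Proof.* We may assume $\varepsilon$ is rational. Put $\rho=\varepsilon/10$ and choose an integer $J$ with $\exp(-J/2)\le\rho$. Round $(2J+2)\lambda/\rho$ and $W$ up to powers of two $m$ and $W'$. For large $\lambda$, $m$ divides $W'$. Until the last line, let $t$ be uniform in $[0,W')$.

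**Step 1 (a consistent seed usually suffices).** Put $t_0=m\lfloor t/m\rfloor$ and

$$Y_t(b)=(E(b,t_0+1),\dots,E(b,t)),\qquad \Phi=\{b':Y_t(b')=Y_t(b)\}.$$

Let $\mu$ be the fraction of $b'\in\Phi$ with $E(b',t+1)\ne E(b,t+1)$.

Within a block of $m$ rounds, the number of consistent seeds starts at $2^\lambda$. It is multiplied by $1-\mu$ each round and never falls below one. The values of $\mu$ in the block thus sum to at most $\lambda$, so

$$\mathbb E\mu\le\lambda/m\le\rho/(2J+2).$$

**Step 2 (the function to invert).** Within this proof, let $B\ge8/\gamma$ be a power of two and put $w=\lceil\lambda/B\rceil$. Let $h$ be a $(2B+1)w\times\lambda$ Toeplitz matrix. For $0\le j<2B$, let $h_j$ be its first $(j+2)w$ rows. Define

$$\phi(b,t,j,h)=(1^\lambda,\,t,\,j,\,h,\,Y_t(b),\,h_jb).$$

This function is polynomial-time, and its input has at most $C_1\lambda$ bits for an integer constant $C_1$. On inputs of length $n$, use $\lambda=\lfloor n/C_1\rfloor$ and ignore the extra bits.

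By hypothesis, an inverter $A$ with time $2^{\gamma n/(4C_1)}$ fails with probability at most $\rho/(2B)$ for infinitely many $n$. Fix a residue of $n$ modulo $C_1$ that occurs infinitely often among them, and restrict attention to these lengths.

**Step 3 (the predictor).** For $j=2B-1,\dots,0$, make $J2^{2w}$ independent trials. Each trial chooses $h$ and a hash value $v$ uniformly and asks $A$ to invert $(1^\lambda,t,j,h,Y_t(b),v)$. At the first verified preimage, take its seed $b'$ and output $E(b',t+1)$. The running time is $2^{\gamma\lambda/2}\mathrm{poly}(\lambda)$.

**Step 4 (the error).** Let $j^*=\lfloor\log|\Phi|/w\rfloor$. For $b'\in\Phi$, let $p(b')$ be the probability, over $h$ and the inverter's coins, that $A$ inverts $\phi(b',t,j^*,h)$ and returns the seed $b'$ itself. Put $Z=\sum_{b'\in\Phi}p(b')$.

The event $j=j^*$ has probability $1/(2B)$ for every $(b,t)$. Given that event, another seed in $\Phi$ shares the hash of $b$ with probability at most $2^{-w}$. Therefore

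$$\mathbb E[1-Z/|\Phi|]\le\rho+2^{-w}.$$

For large $\lambda$, Markov's inequality gives $Z\ge|\Phi|/2$ except with probability $3\rho$. Assume this inequality holds.

A trial at level $j$ can return $b'$ only if $v=h_jb'$. So the probability that a given $b'$ is returned at some level above $j^*$ is at most

$$\sum_{j>j^*}J2^{-jw}\le2J/|\Phi| .$$

These levels produce a wrong prediction with probability at most $2J\mu$.

At level $j^*$, each trial succeeds with probability $2^{-(j^*+2)w}Z\ge2^{-2w-1}$. All trials fail with probability at most $\rho$. The first successful trial returns $b'$ with probability $p(b')/Z\le2/|\Phi|$, so its prediction is wrong with probability at most $2\mu$.

The total error is at most $4\rho+(2J+2)\mathbb E\mu\le5\rho$. Conditioning on $t<W$ at most doubles it. ∎

The exponent in [1] may depend on the generator. To refute a lower bound with that quantifier order, we need one generator that works for all exponents.

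**Lemma 3.9 (One generator for all collections).** *There is a polynomial-time generator $G^*$ with the following property. If no exponentially one-way function exists, then*

$$\liminf_{\lambda\to\infty}\mathrm{err}_{W_c}(G^*)=0$$

*for every explicit collection and every rational $c>0$.*

*Proof.* We use weighted majority [20]. Give each of the first $\lambda$ probabilistic machines weight one. In each round, run each machine on $1^\lambda$ and the history for $(\lambda+N)^2$ steps, where $N$ is the history's length. Output the answer of greatest total weight. When the next example arrives, halve the weight of every machine that failed to predict it.

Whenever $G^*$ makes a mistake, it has not predicted the next example. At least half the weight is then halved. If some machine fails $M$ times, comparison with its weight shows that $G^*$ makes at most $3(M+\log\lambda)$ mistakes.

Apply Lemma 3.8 with $W=W_c$ and $\gamma=c/2$. For large $\lambda$, a machine that extracts the recent examples and runs this predictor is among the first $\lambda$ machines. It finishes within the clock in all rounds $2^{c\lambda/2}\le t<W_c$. Hence $\mathrm{err}_{W_c}(G^*)\le3\varepsilon+o(1)$ at infinitely many lengths. Since $\varepsilon$ is arbitrary, the claim follows. ∎

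**Theorem 3.10 (The assumption behind the exponential separation).** *The following are equivalent.*

1. **One-wayness.** *An exponentially one-way function exists.*
2. **Hardness on some window.** *There are an explicit collection, a window $W$ and $\gamma,\delta>0$ such that every generator spending at most $2^{\gamma\lambda}$ steps on each of its first $W$ canonical outputs has $\mathrm{err}_W\ge\delta$ for all large $\lambda$.*
3. **An exponential mistake floor.** *There is an explicit collection such that, for every polynomial-time generator, some rational $c>0$ and some $\delta>0$ satisfy $\mathrm{err}_{W_c}\ge\delta$ for all large $\lambda$.*
4. **The full separation.** *There is an explicit graph collection of closure dimension zero that has a zero-mistake generator and satisfies the following. For every $\varepsilon>0$ there is $\gamma>0$ such that, for every generator of degree $d$, every rational $0<c<\gamma/(d+1)$ and all large $\lambda$, at least a $1-\varepsilon$ fraction of seeds satisfy*
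   $$\Pr_G[\text{all of the first }W_c\text{ canonical outputs are mistakes}]\ge1-\varepsilon .$$

*Proof.* Assume (1) and take $\mathcal C^*$. Lemmas 3.5 and 3.6 give its structural properties. A generator of degree $d$ completes $W_c$ rounds in time $W_c^{d+1}\mathrm{poly}(\lambda)\le2^{\gamma\lambda}$. Lemma 3.7 and Markov's inequality give (4), which implies (3). Lemma 3.7 with $W=\lambda^2$ and half the time exponent gives (2).

Suppose (1) fails. A generator that keeps a round counter and the last $O(\lambda)$ examples can run the predictor of Lemma 3.8. This refutes (2). Lemma 3.9 refutes (3). ∎

**Remark 3.11 (Comparison with the oracle theorem).** Taking $\varepsilon=1/4$ in (4) gives, at every large length, a target with at least $3W_c/4>2^{c\lambda}$ expected mistakes. Membership is decidable in polynomial time given the seed. Thus all three parts of the main theorem of [1] hold for polynomial-time generators without an oracle.

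**Remark 3.12 (Sharpness).** By Example 2.3, constant error on a window of length $\lambda$ needs no assumption. Also, the exponent in (4) must be $O(1/d)$. A degree-$d$ generator can start the halving algorithm at round $2^{2\lambda/d}$ and make at most $\lambda$ further mistakes.

## 4 Beyond the canonical enumeration

The lower bound in [1] covers schedules fixed independently of the target and leaves advice untreated. Property (S3) allows efficient adaptive schedules as well.

**Theorem 4.1 (Adaptive schedules, feedback and advice).** *Assume an exponentially one-way function exists. For every $\varepsilon>0$ there is $\gamma>0$ such that the following holds on $\mathcal C^*$.*

*Let a scheduler choose each new index from the interaction so far, without access to the seed. Let the generator be told whether each output was valid. If their joint running time is at most $2^{\gamma\lambda}$, then for all large $\lambda$, the probability over a uniform target and their coins that any output is valid is at most $\varepsilon$.*

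*If Definition 2.4 holds against circuits of size $2^{\alpha n}$, the same conclusion holds for nonuniform schedulers and generators of total size $2^{\gamma\lambda}$.*

*Proof.* Simulate the interaction while reporting every output as invalid. This agrees with the real interaction through its first valid output. Check the outputs at the end, as in Lemma 3.7. With a random oracle, each is valid with probability at most $2^{-\lambda}$, however the indices were chosen. Property (S3) gives the first claim.

The reductions in Lemmas 3.1–3.3, Proposition 3.4 and Lemma 3.5 use the adversary only as a subroutine. They remain valid with circuit size in place of cost, after adjusting constants. This gives the second claim. ∎

The circuit version covers polynomial advice per length. By fixing the scheduler's coins, it also covers every precommitted schedule for which the interaction fits within the size bound.

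## 5 Worst-case targets

We now ask when efficient generators can approach the halving bound on every target. This section allows all enumerable collections.

**Theorem 5.1 (Near-optimal generation on every target).** *The following are equivalent.*

1. *A compressibility test exists.*
2. *Every enumerable collection has a generator that, given $1^\lambda$ and $1^T$, runs in time $\mathrm{poly}(\lambda,T)$ and makes $O(\lambda+\log T)$ expected mistakes in the first $T$ canonical rounds on every target.*

*The constants in (2) may depend on the collection.*

*Proof that (1) implies (2).* Let $D$ be a test with constant $\varepsilon$. By increasing $T$, assume that $T\ge\lambda$ and that $T$ exceeds a suitable constant.

**Step 1 (hashed segments are compressible).** A *true segment* is a tuple $(E(b,s+1),\dots,E(b,s'))$ with $0\le s<s'\le T$. Encode each tuple $Z$ injectively as a polynomial $p_Z$ with coefficients in $\{0,1\}$. True segments have degree at most some $\ell=T^{O(1)}$.

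For constants $C_1,C_2$ chosen below, put

$$w=\lceil C_1\log T\rceil,\qquad r=(c_0+5)w,\qquad k=\lceil C_2(1+\lambda/w)\rceil .$$

Given true segments $Z_1,\dots,Z_k$, an element $\xi\in\mathbb F_{2^r}$ and a $w\times r$ Toeplitz matrix $g$, form the $kw$-bit string

$$x=\bigl(g\,p_{Z_1}(\xi),\dots,g\,p_{Z_k}(\xi)\bigr).$$

This string is described by $b$, $\xi$, $g$, the parameters and the segment endpoints. So for some $T'=T^{O(1)}$,

$$K^{T'}(x)+\log T'\le C'(\lambda+r+k\log T),$$

where $C'$ depends only on the collection. Choose $C_1\ge\max\{2,2C'/\varepsilon\}$ large enough that $\ell\le2^w$. Then choose $C_2\ge2C'(c_0+5)/\varepsilon$. The right side is now at most $\varepsilon kw$, so $D(x,1^{T'})$ accepts with probability at least $2/3$. For large $T$ we also have $6k\le2^w$ and $r\le2^w$.

**Step 2 (a short list).** Fix $Z_1,\dots,Z_{i-1}$. For uniform $(\xi,g)$, run $D$ on their hashes followed by uniform bits. Call $Z$ *heavy* if placing its hash in position $i$ raises the acceptance probability by at least $1/(3k)$.

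The total increase over $k$ positions is at least $1/3$. Hence every sequence of $k$ true segments contains one that is heavy for its predecessors.

If $Z$ is heavy, then for at least a $1/(6k)\ge2^{-w}$ fraction of $\xi$, the increase conditional on $\xi$ is at least $2^{-w}$. For each $\xi$, run the decoder of Fact 2.8 independently $2^{(c_0+1)w}$ times on the corresponding test. At each of the preceding values of $\xi$, it misses $p_Z(\xi)$ with probability at most $\exp(-2^w)$.

This produces at most $N=2^{r+(c_0+1)w}$ points. If none of those values is missed, $p_Z$ passes through at least $2^{r-w}>\sqrt{\ell N}$ of them. Fact 2.9 therefore gives a list of $2^{O(w)}$ candidate tuples in polynomial time. The list contains every heavy true segment, except with probability $T^22^r\exp(-2^w)$.

**Step 3 (the generator).** Work in phases. At the start of phase $i$, compute the list for the previously recorded segments $Z_1,\dots,Z_{i-1}$.

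Predict the next example by plurality vote among candidates that properly extend the examples seen in this phase. If there are none, output anything. End the phase when its observed segment is no longer a prefix of any candidate, and record that segment as $Z_i$. If $k$ phases finish, output anything from then on.

Each wrong prediction at least halves the number of consistent candidates, so a phase has $O(w)$ mistakes. Except with probability $kT^22^r\exp(-2^w)\le1/T$, all lists contain all their heavy true segments.

On that event no recorded $Z_i$ is heavy, since it is absent from its list. By Step 2, fewer than $k$ phases can finish. The expected number of mistakes is thus $O(kw)+1=O(\lambda+\log T)$.

*Proof that (2) implies (1).* Let a seed encode a program $p$ and a binary integer $T$ in self-delimiting form, followed by padding. Define $E(b,t)=\langle\lambda,t,z_t\rangle$. The string $z_t$ is empty if $t\le T$ or the seed is malformed. Otherwise it consists of the first $t-T$ bits printed by $p$ within $T$ steps, or all of them if there are fewer. This collection is enumerable. Take its generator from (2), and fix a sufficiently small rational $\varepsilon>0$.

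On input $(x,1^T)$ with $n=|x|$, reject if $n>T$ or $\log T>\varepsilon n$. Otherwise put $\lambda=\lceil10\varepsilon n\rceil$. Simulate the generator for $T+n$ rounds on the stream obtained by treating $x$ as the printed string. For $0\le i<n$, count a *miss* in round $T+i$ unless bit $i+1$ of the output's last field equals $x_{i+1}$. Accept if there are at most $n/4$ misses.

If $K^T(x)+\log T\le\varepsilon n$, this is the stream of a $\lambda$-bit seed. Every valid output in round $T+i$ contains $x_{i+1}$, so every miss is a mistake. The expected number of misses is $O(\varepsilon n)\le n/12$. The test accepts with probability at least $2/3$.

If $x$ is uniform, each of the $n$ rounds is a miss with conditional probability at least $1/2$. The test accepts with probability at most $\exp(-n/8)$. This is at most $1/3$, because $n\ge1/\varepsilon$. ∎

**Corollary 5.2 (Total mistakes).** *If a compressibility test exists, every enumerable collection has a polynomial-time generator with $O(\lambda\log\lambda)$ expected mistakes over the entire canonical enumeration of every target. In particular, this holds if NP has errorless average-case polynomial-time algorithms under samplable distributions.*

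*Proof.* Put $T_j=2^{2^j}$. For $1\le j\le\lceil\log\lambda\rceil$, use the horizon-$T_j$ generator in rounds $[T_{j-1},T_j)$, after replaying the earlier examples. Since $T_j=T_{j-1}^2$, this takes polynomial time per round. Afterwards $t\ge2^\lambda$, so the halving generator is polynomial-time. The expected total is

$$\sum_{j\le\lceil\log\lambda\rceil}O(\lambda+2^j)+O(\lambda)=O(\lambda\log\lambda).$$

For the last claim, the language $\{(x,1^T):K^T(x)\le|x|/2\}$ is in NP. Run an errorless heuristic that gives up with probability at most $1/4$ on uniform $x$, and accept when it says yes or gives up. Rejecting all sufficiently short strings makes this a compressibility test for a small enough $\varepsilon$. ∎

## 6 Discussion

**What the separation requires.** For a uniform target and a constant error rate, exponential one-wayness is necessary and sufficient. Closure dimension zero adds nothing to the assumption. Neither does extending the window from superlinear to exponential length, or requiring every output in it to be wrong.

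**What remains for a single hard target.** The main theorem of [1] asserts only that some target is hard. Its standard-model form follows from exponential one-wayness by Theorem 3.10. It implies errorless average-case hardness of NP by Corollary 5.2. Deriving it from a worst-case assumption on NP would therefore establish a worst-case to average-case implication for NP. We do not determine its exact position between these two conditions.

**Natural classes.** Our hard collection is built from the one-way function. These results do not show that a familiar grammar class has closure dimension zero together with a mistake floor exponential in its description length.
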